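# Testing Costly Information Acquisition without Knowing Costs or Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent pays for flexible information before choosing from a menu. An analyst sees her state-dependent choice probabilities in finitely many menus. He knows neither her utility nor her cost, only that more information costs strictly more. We characterize the data sets this model can generate, and those it can generate with a posterior-separable cost. Whether either hypothesis is testable, meaning that it excludes an open set of data, depends on the number of states and on the number $\gamma$ of independent cycles in the graph linking actions to menus. Both are testable if there are between $2$ and $\gamma+1$ states. With $2\gamma+2$ or more states, a generic data set is consistent with a smooth posterior-separable cost. For general costs, neither bound can be improved. We find the exact critical number of states for binary menus under general costs, and for two nested menus and for the collection of all menus under both hypotheses.

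## 1. Introduction

Models of rational inattention in the tradition of Sims (2003) explain choices with two unobserved objects, a utility function and a cost of information. The standard tests hold one of them fixed. Given the utility, Caplin and Dean (2015) characterize the data that some cost can explain, and Denti (2022) does so for posterior-separable costs. Lipnowski and Ravid (2022), henceforth LR, reverse the roles. They show that a known cost says almost nothing about choice from one menu, but that a known smooth cost sharply restricts choice across menus. Their test has one equation for each of the $\gamma$ independent cycles in the graph that links actions to menus.

These results leave open how much testable content comes from knowing one of the two objects, and how much comes from the hypothesis that learning is costly. We therefore ask: when can choices from several menus refute costly learning, if neither the cost nor the utility is known?

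We work in LR's model and assume that the cost is strictly increasing in informativeness. Some such assumption is needed, because an indifferent agent with free information may do anything. We study two hypotheses. The first is that the agent has some such cost. The second is that her cost is also posterior separable.

Theorem 1 characterizes both hypotheses, for arbitrary choice probabilities and any compact metric state space. The agent's total benefit depends only on her choices pooled over menus. Thus, whatever her utility, it cannot be possible to garble her signals, within and across menus, in a way that preserves the pooled choices and destroys information. This condition is also sufficient. The two hypotheses differ only in whether the garbling may move individual signal realizations between menus or must move whole experiments.

Our main results determine when these conditions have bite. Theorem 2 shows that with at least $2\gamma+2$ states, a generic data set is consistent with a smooth posterior-separable cost. Then no finite-sample test of either hypothesis has power above its size. The bound depends on the menus only through $\gamma$, and every infinite state space meets it. With one additional state, generic data are also compatible with every strict welfare ranking of the menus that respects set inclusion.

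Theorem 3 shows that with few states the conclusion reverses. Each hypothesis has a critical number of states. Up to that number it excludes an open set of data, and beyond it almost no data. Both critical numbers lie between $\gamma+1$ and $2\gamma+1$. For general costs, the critical number is exactly $\gamma+1$ when all menus are binary, and it is $\gamma+1$ or $\gamma+2$ whenever the grand menu is observed. When every menu from $m\ge3$ actions is observed, both critical numbers equal
$$\gamma+2=(m-2)2^{m-1}-m+4.$$
So three actions can test costly learning with five states, but not with six. The number that counts LR's equations for a known cost also determines, up to a factor of two, how many states a test can accommodate when the cost is unknown.

The closest paper is LR. For a set of candidate smooth costs, they observe that one can run their test on each member. They do not determine whether a nonparametric set retains any content, and they leave open how their prediction theorem extends to several costs.

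The inequalities behind Theorem 1 are those of Caplin and Martin (2015), Caplin and Dean (2015), and Denti (2022), with the utility treated as an unknown. Pattanayak and Krishnamurthy (2021) also solve the Caplin–Dean inequalities for unknown utilities, in a setting with a common action set, and note that they have a degenerate solution. Our treatment of strict monotonicity is a multi-menu, utility-free version of the separation condition in Denti and Ravid (2023), which those authors attribute to earlier work by Denti. Our cost constructions adapt Afriat (1967), Chiappori and Rochet (1987), and Matzkin and Richter (1991). Azrieli and Rehbeck (2025) study choices pooled over menus in models without states.

Other work characterizes narrower classes of costs (Caplin, Dean, and Leahy, 2022; Mensch and Malik, 2023), recovers what the agent learned (Caplin, Martin, and Marx, 2025), or identifies structured models from covariates (Kristensen and Zhu, 2026). We know of no earlier counterpart to Theorems 2 and 3.

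## 2. Model

The state $\omega$ lies in a compact metric space $\Omega$ and has a full-support prior $\mu_0$, with expectation $\mathbb E$. The set of actions $A$ is finite, and action $a$ yields utility $u_a\in L^1(\mu_0)$.

***Information Costs.*** An information policy is a distribution $p$ over posteriors with mean $\mu_0$. Write $p\succeq q$ if $p$ is a mean-preserving spread of $q$, and $p\succ q$ if also $p\ne q$. A **cost** is a convex, lower semicontinuous, $\succeq$-monotone function $C$ from policies to $[0,\infty]$ that is finite somewhere. It is **strictly monotone** if $p\succ q$ and $C(q)<\infty$ imply $C(p)>C(q)$. It is **posterior separable** if $C(p)=\int c\,dp$ for a convex, lower semicontinuous $c$.

We call $C$ **smooth** if it is finite and continuous and has two further properties. At each $p$, its directional derivative toward any $p'$ is $\int c_p\,d(p'-p)$ for some continuous convex $c_p$. At each posterior $\mu$, the directional derivative of $c_p$ toward any $\mu'$ is $\int g\,d(\mu'-\mu)$ for some continuous $g$. Smooth costs are iteratively differentiable in LR's sense, so LR's cycle test applies to them.

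***Stochastic Choice Rules.*** A stochastic choice rule (SCR) on a menu $B\subseteq A$ is a vector $t=(t_a)_{a\in B}$ of nonnegative members of $L^\infty(\mu_0)$ that sum to one. If $\mathbb E[t_a]>0$, action $a$ reveals the posterior with density $t_a/\mathbb E[t_a]$. Let $p^t$ be the distribution of revealed posteriors, and let $\kappa(t)=C(p^t)$. By LR's Lemma 1, $\kappa(t)$ is the least cost of inducing $t$. The agent therefore maximizes
$$\sum_{a\in B}\mathbb E[u_at_a]-\kappa(t)$$
over SCRs on $B$. The maximum is the **value** of $B$.

***Designs and Data Sets.*** A **design** is a nonempty collection $\mathcal B$ of distinct menus, each with at least two actions, whose union is $A$. Its **cells** are the pairs in $E=\{(a,B):a\in B\in\mathcal B\}$. The cells are the edges of a bipartite graph on $A\cup\mathcal B$. If this graph has $k$ connected components, its number of independent cycles is
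$$\gamma=|E|-|A|-|\mathcal B|+k.$$

A **data set** $s=(s_e)_{e\in E}$ specifies an SCR $s^B=(s_{aB})_{a\in B}$ for each menu in $\mathcal B$. Equivalently, it is a measurable map from $\Omega$ to
$$P=\prod_{B\in\mathcal B}\Delta B\subseteq\mathbb R^E.$$
A cell $e$ is **used** if $s_e\neq0$, and then $\mu_e$ denotes its revealed posterior. Two used cells have the same posterior exactly when their functions $s_e$ are proportional. The data set has **distinct posteriors** if all cells are used and no two have the same posterior.

A property holds **generically** if it holds on a set of data sets that is weak\* open, is dense in the $L^\infty$ norm, and has full Lebesgue measure in $P^\Omega$ when $\Omega$ is finite.

***Consistency.*** A pair $(u,C)$ **rationalizes** $s$ if $s^B$ is optimal on $B$ for every $B\in\mathcal B$. A data set is **consistent** if it is rationalized by some utility and some strictly monotone cost. It is **separably consistent** if that cost can also be taken posterior separable.

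## 3. Cost Minimization across Menus

We begin with an example. There are two states and three menus, $\{x,y\}$, $\{y,z\}$, and $\{z,x\}$. In each menu, the agent takes the first-listed action with probability $2/3$ in one state and $1/3$ in the other. Summed over menus, each action is taken with total probability one in each state. Tossing a coin in every menu gives the same totals, and hence the same total benefit under every utility. It also costs strictly less. The agent must therefore be failing to optimize in some menu.

To generalize the example, let $R$ be a Markov matrix on $E$. It garbles $s$ into $t_f=\sum_{e}R_{ef}s_e$. Call $R$ a **reshuffle** of $s$ if
$$\sum_{a\in B}t_{aB}=1\quad\text{for all }B\in\mathcal B,\qquad\quad \sum_{B\ni a}t_{aB}=\sum_{B\ni a}s_{aB}\quad\text{for all }a\in A. \tag{1}$$
That is, $t$ is a data set with the same pooled choices as $s$.

A reshuffle is **lossy** if it sends two used cells with different posteriors to a common cell, each with positive probability. It is **blind** if the probability of moving between menus,
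$$\alpha_{BB'}=\sum_{x\in B'}R_{(a,B),(x,B')},$$
does not depend on $a\in B$. A blind reshuffle decides where to send an experiment before seeing its outcome. By the first part of (1), its matrix $\alpha$ is doubly stochastic.

**Theorem 1.** *For every data set:*

*(i) It is consistent if and only if none of its blind reshuffles is lossy.*

*(ii) It is separably consistent if and only if none of its reshuffles is lossy.*

*With distinct posteriors, these conditions say that the identity is the only blind reshuffle and the only reshuffle, respectively. The rationalizing cost can then be taken smooth.*

Necessity follows the example. For sufficiency, we write the revealed-preference inequalities with the utility as an unknown. The multipliers on the inequalities that must bind form a reshuffle. If that reshuffle is not lossy, the binding inequalities attach at most one posterior to each cell, which leaves room to make the cost strictly monotone.

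With finitely many states and distinct posteriors, each test is a linear program. One minimizes the trace of $R$ over the relevant reshuffles and checks that the minimum is $|E|$.

## 4. Knowing Neither Costs nor Utilities: An Impossibility Result

The example relies on an exact cancellation, and finite samples cannot verify exact cancellations. The next result shows that with enough states, every rejection is fragile in this way.

**Theorem 2.** *If $|\Omega|\ge2\gamma+2$, a generic data set is rationalized by some utility and some smooth, strictly monotone, posterior-separable cost.*

The genericity condition is explicit. It suffices that no $2\gamma+2$ or fewer of the functions $s_e$ satisfy a linear relation, apart from relations implied by probabilities adding up to one.

For intuition, consider the changes $t_f-s_f$ made by a reshuffle. By (1), they sum to zero at every vertex of the graph, so they span at most $\gamma$ dimensions. Viewing $R$ as a Markov chain shows that their span is also generated by combinations of at most two of the $s_e$ at a time. Any $\gamma+1$ of these generators are dependent, which gives a relation among at most $2\gamma+2$ of the $s_e$. For generic data, only the adding-up relations are available. So $R$ would have to be a reshuffle of every data set, and only the identity is.

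The theorem has a statistical consequence. Suppose the analyst observes finitely many independent state-action draws from each menu. The rejection probability of any test is continuous in the $L^\infty$ norm of the data set. If it is at most 5% whenever the data set is separably consistent, it is therefore at most 5% for every data set.

## 5. Cross-Menu Tests with Few States

Now suppose $\Omega$ has $n\ge2$ elements. Say a hypothesis is **testable** if it fails on a nonempty open subset of $P^n$. By Theorem 1, testability does not depend on the prior.

Let $n^*$ be the largest $n$ at which consistency is testable, and let $n^*_{PS}$ be the largest at which separable consistency is testable. Set either number to $1$ if there is no such $n$. Both are finite by Theorem 2.

**Lemma 1.** *Consistency is testable for $2\le n\le n^*$, and almost every data set is consistent for $n>n^*$. The same holds for separable consistency and $n^*_{PS}$.*

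**Theorem 3.** *Every design has*
$$\gamma+1\ \le\ n^*\ \le\ n^*_{PS}\ \le\ 2\gamma+1.$$
*Moreover:*

*(i) If all menus are binary, then $n^*=\gamma+1$.*

*(ii) If $A\in\mathcal B$, then $n^*\le\gamma+2$.*

*(iii) If $|A|\ge3$ and $\mathcal B$ contains every menu with at least two actions, then $n^*=n^*_{PS}=\gamma+2$.*

*(iv) If $\mathcal B=\{B,A\}$ with $B\subsetneq A$, then $n^*=|B|+1=\gamma+2$ and $n^*_{PS}=2|B|-1=2\gamma+1$.*

*(v) If $\mathcal B$ consists of menus $\{a,b,c_1\},\dots,\{a,b,c_j\}$, with all listed actions distinct, then $n^*=n^*_{PS}=2\gamma+1$.*

Parts (i) and (v) show that $n^*$ attains both bounds for every $\gamma$.

To see the lower bound, note that the points of $P$ with the same pooled choices as uniform randomization form a set of dimension $\gamma$. With at most $\gamma+1$ states, we can place the agent's behavior at affinely independent points of this set. Discarding all her information is then a lossy reshuffle. Because the points are independent, her signals span all functions of the state. Any small change in the data can therefore be offset by a small change in the reshuffle.

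The sharper upper bounds come from locating the linear relation in the proof of Theorem 2 inside a smaller space. With binary menus, a blind reshuffle has generators that each add only one dimension beyond the constants. With the grand menu, the relation can be chosen to involve only two of that menu's cells.

Part (iv) shows that the two hypotheses can differ sharply. If $|B|+2\le n\le2|B|-1$, two nested menus can test posterior separability, although they cannot test costly learning in general.

## 6. Discussion

***Partial Knowledge of Costs.*** LR's Theorem 2 gives conditions under which a known cost and behavior on $A$ often determine behavior on each submenu $B$. Theorem 3(iv) says what survives when the cost is known only to be strictly monotone. With $2\le n\le|B|+1$ states, an open set of behaviors on $A$ still excludes an open set of behaviors on $B$. With any larger finite number of states, almost every behavior on $A$ is compatible with almost every behavior on $B$. Assuming posterior separability moves this cutoff to $2|B|-1$. By Theorem 1, assuming smoothness moves neither cutoff.

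***Welfare.*** An analyst who accepts the model might still hope to learn which menus the agent prefers. With enough states, he generically learns only that additional options help.

**Proposition 1.** *If $|\Omega|\ge2\gamma+3$, a generic data set has the following property. For every injective $r:\mathcal B\to\mathbb R$ that increases with set inclusion, some rationalization with a smooth, strictly monotone, posterior-separable cost ranks the values of the menus as $r$ does.*

***Unobserved States.*** The tests of Section 5 require the analyst to see everything the agent can learn about. If he cannot, a small number of observed states is no protection.

**Proposition 2.** *Let $\Omega$ be finite, and let $s$ give every cell positive probability in some state $\omega_0$. Split $\omega_0$ into $2\gamma+2$ equally likely substates. Then $s$ is the conditional average of a separably consistent data set on the finer state space.*

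***Power.*** Testability requires only that some open set be rejected, and that set may be small. With many menus relative to states, however, the test rejects most data. We measure this as Bronars (1987) does, against uniformly random behavior.

**Proposition 3.** *Suppose all menus are binary, there are $n\ge2$ states, and $s$ is drawn uniformly from $P^n$. The probability that $s$ is consistent is at most*
$$\Pr\big[\operatorname{Binomial}(|\mathcal B|-1,\tfrac12)<n(|A|-1)\big].$$

If all pairs from $m$ actions are observed and $n\le m/5$, this bound tends to zero as $m$ grows.

***Unique Optima.*** LR's Proposition 9 shows that under a strictly monotone cost, an optimal SCR with linearly independent components is the only optimum. Hence, if $|\Omega|$ is also at least the size of the largest menu, the rationalizations in Theorem 2 generically involve no indifference between SCRs.

***Other Designs.*** We do not have an exact formula for the critical numbers of an arbitrary design, or for $n^*_{PS}$ under binary menus. Outside the cases listed in Theorem 3, we determine them only up to a factor of two.

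## References

Afriat, S. N. 1967. "The Construction of Utility Functions from Expenditure Data." *International Economic Review* 8:67–77.

Azrieli, Y. and J. Rehbeck. 2025. "Marginal Stochastic Choice." Manuscript.

Bronars, S. G. 1987. "The Power of Nonparametric Tests of Preference Maximization." *Econometrica* 55:693–698.

Caplin, A. and M. Dean. 2015. "Revealed Preference, Rational Inattention, and Costly Information Acquisition." *American Economic Review* 105:2183–2203.

Caplin, A., M. Dean, and J. Leahy. 2022. "Rationally Inattentive Behavior: Characterizing and Generalizing Shannon Entropy." *Journal of Political Economy* 130:1676–1715.

Caplin, A. and D. Martin. 2015. "A Testable Theory of Imperfect Perception." *Economic Journal* 125:184–202.

Caplin, A., D. Martin, and P. Marx. 2025. "Rationalizable Learning." *Economic Theory* 80:171–202.

Chiappori, P.-A. and J.-C. Rochet. 1987. "Revealed Preferences and Differentiable Demand." *Econometrica* 55:687–691.

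Cover, T. M. 1965. "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition." *IEEE Transactions on Electronic Computers* EC-14:326–334.

Denti, T. 2022. "Posterior Separable Cost of Information." *American Economic Review* 112:3215–3259.

Denti, T. and D. Ravid. 2023. "Robust Predictions in Games with Rational Inattention." arXiv:2306.09964.

Kristensen, D. and R. Zhu. 2026. "Identification of Rational Inattention-Additive Random Utility Models." arXiv:2611.14752.

Lipnowski, E. and D. Ravid. 2022. "Predicting Choice from Information Costs." arXiv:2205.10434, version of April 2023.

Matzkin, R. L. and M. K. Richter. 1991. "Testing Strictly Concave Rationality." *Journal of Economic Theory* 53:287–303.

Mensch, J. and K. Malik. 2023. "Posterior-Mean Separable Costs of Information Acquisition." arXiv:2311.09496.

Pattanayak, K. and V. Krishnamurthy. 2021. "Rationally Inattentive Utility Maximization for Interpretable Deep Image Classification." arXiv:2102.04594.

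Sims, C. A. 2003. "Implications of Rational Inattention." *Journal of Monetary Economics* 50:665–690.

Tucker, A. W. 1956. "Dual Systems of Homogeneous Linear Relations." In *Linear Inequalities and Related Systems*. Princeton University Press.

## A. Proof Appendix

### A.1. Section 3 Proofs

We use three tools. The first is Tucker's (1956) theorem. Given finitely many linear functionals $\ell_i$ on a real vector space, there are a point $\xi$ and numbers $y_i\ge0$ such that
$$\ell_i(\xi)\le0\text{ for all }i,\qquad \sum_iy_i\ell_i\equiv0,\qquad y_i>0\text{ whenever }\ell_i(\xi)=0.$$
The space may be infinite dimensional, since one can factor out the common kernel.

The second is a strictly monotone benchmark cost. Write $\mu(g)=\int g\,d\mu$, and let $(g_i)$ be dense in the unit ball of the continuous functions on $\Omega$. Define
$$D(\mu,\nu)=\sum_{i\ge1}2^{-i}[\mu(g_i)-\nu(g_i)]^2,\qquad H(p)=\int D(\mu,\mu_0)\,p(d\mu).$$
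The function $D$ is continuous and vanishes only when $\mu=\nu$. Each $D(\cdot,\nu)$ is convex and differs from $D(\cdot,\mu_0)$ by a continuous affine function. If a mean-preserving kernel $\rho$ carries $q$ to $p$, then
$$H(p)-H(q)=\iint D(\mu',\mu)\,\rho(d\mu'|\mu)\,q(d\mu).$$
So $H$ is strictly monotone, and a garbling that pools two different posteriors gives a strictly less informative policy. Every cost constructed below is $\varepsilon H$ plus a continuous, convex, monotone function, for some $\varepsilon>0$. It is therefore strictly monotone, and it is nonnegative once a constant is added.

The third is a smoothed maximum. Let $M_\delta(w)$ be the expectation of $\max_i(w_i+\theta_i)$, where the $\theta_i$ are independent with a smooth symmetric density supported in $[-\delta/2,\delta/2]$. The function $M_\delta$ is smooth, convex, and nondecreasing, and it commutes with adding a common constant to all arguments. It satisfies $\max\le M_\delta\le\max+\delta$. It equals the maximum when one argument exceeds all others by at least $\delta$.

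**Proof of Theorem 1.** Write $p^B=p^{s^B}$.

*Necessity.* Let $(u,C)$ rationalize $s$, with $C$ strictly monotone. Each $C(p^B)$ is finite, by optimality. Suppose a lossy reshuffle $R$ turns $s$ into $t$. By (1), $t$ is a data set with the same total benefit as $s$. We reach a contradiction by showing $\sum_B\kappa(t^B)<\sum_B\kappa(s^B)$.

First suppose $R$ is blind, and fix $B'$. Draw $B$ with probability $\alpha_{BB'}$, independently of the state, and observe the action recommended by $s^B$. This experiment has policy $\sum_B\alpha_{BB'}p^B$. Garbling it by the kernel $R_{(a,B),(x,B')}/\alpha_{BB'}$ yields $t^{B'}$. Hence
$$\kappa(t^{B'})\le C\Big(\sum_B\alpha_{BB'}p^B\Big)\le\sum_B\alpha_{BB'}\kappa(s^B).$$
Because $R$ is lossy, the first inequality is strict for some $B'$. Summing over $B'$ gives the claim.

Now suppose $C$ is posterior separable and $R$ is any lossy reshuffle. Draw a menu uniformly and observe the resulting cell. This experiment has policy $|\mathcal B|^{-1}\sum_Bp^B$. The matrix $R$ garbles it into the strictly less informative policy $|\mathcal B|^{-1}\sum_Bp^{t^B}$. The claim follows because $C$ is affine and strictly monotone.

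*Sufficiency in (ii).* Take as unknowns continuous functions $(u_a)_{a\in A}$ and $(\lambda_B)_{B\in\mathcal B}$, and put $v_{aB}=u_a-\lambda_B$. Apply Tucker's theorem to
$$\ell_{ef}=\mathbb E[s_e(v_f-v_e)],\qquad e\ne f. \tag{2}$$
Fix the resulting point $(u,\lambda)$ and multipliers $y$. Define a Markov matrix by $R_{ef}=\eta y_{ef}$ for $e\ne f$, with $\eta>0$ small enough that its diagonal is positive. Identically in the unknowns,
$$\sum_f\mathbb E[(t_f-s_f)v_f]=\eta\sum_{e\neq f}y_{ef}\ell_{ef}=0.$$
Varying each $u_a$ and each $\lambda_B$ gives (1). So $R$ is a reshuffle, and by hypothesis it is not lossy. For each cell $f$, the used cells $e$ with $R_{ef}>0$ therefore share one posterior. Call it $\nu_f$, taking $\nu_f=\mu_0$ if there are no such cells. Define
$$c(\mu)=\max_{f\in E}\{\mu(v_f)+\varepsilon D(\mu,\nu_f)\},\qquad C(p)=\int c\,dp. \tag{3}$$

Let $e$ be used. If $f=e$ or $\ell_{ef}=0$, then $R_{ef}>0$, so $\nu_f=\mu_e$ and term $f$ equals $\mu_e(v_e)$ at $\mu_e$. If $\ell_{ef}<0$, term $f$ is strictly smaller at $\mu_e$ for small $\varepsilon$. Thus, for small $\varepsilon$, we have $c(\mu_e)=\mu_e(v_e)$ for every used $e$.

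Also, $c(\mu)\ge\mu(v_f)$ for all $\mu$ and $f$. Every SCR $t'$ on $B$ therefore satisfies
$$\kappa(t')\ge\sum_{a\in B}\mathbb E[u_at'_a]-\mathbb E[\lambda_B],$$
with equality at $s^B$. So $s^B$ is optimal, and the value of $B$ is $\mathbb E[\lambda_B]$ up to the common constant added to $C$.

*Sufficiency in (i).* Take as unknowns continuous functions $(u_a)$ and numbers $(V_B)$. For $B,B'\in\mathcal B$ and each map $\phi:B\to B'$, let
$$\ell_{BB'\phi}=\sum_{a\in B}\mathbb E[s_{aB}(u_{\phi(a)}-u_a)]+V_B-V_{B'}.$$
Tucker's theorem gives a point $(u,V)$ and multipliers $y$. Define $R$ as follows. From $(a,B)$, select $(B',\phi)$ with probability $\eta y_{BB'\phi}$ and move to $(\phi(a),B')$. With the remaining probability, which is positive for small $\eta$, stay put.

In the identity $\sum y\ell\equiv0$, the coefficients of $V$ give the first part of (1), and those of $u$ give the second. So $R$ is a blind reshuffle, and it is not lossy. Define $\nu_f$ as before, and let
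$$C_{B'}(p)=\int\max_{x\in B'}\{\mu(u_x)+\varepsilon D(\mu,\nu_{xB'})\}\,p(d\mu)-V_{B'},\qquad C=\max_{B'\in\mathcal B}C_{B'}. \tag{4}$$
With $k_B=\sum_{a\in B}\mathbb E[u_as_{aB}]-V_B$, we have
$$C_{B'}(p^B)=k_B+\max_{\phi}\Big\{\ell_{BB'\phi}+\varepsilon\sum_{a:\,s_{aB}\ne0}\mathbb E[s_{aB}]\,D(\mu_{aB},\nu_{\phi(a)B'})\Big\}.$$
If $\ell_{BB'\phi}=0$, then $y_{BB'\phi}>0$, so all the $D$ terms vanish. This case includes $(B',\phi)=(B,\mathrm{id})$. Otherwise the expression in braces is negative for small $\varepsilon$. Hence $C(p^B)=k_B$. Every SCR $t'$ on $B$ satisfies
$$\kappa(t')\ge C_B(p^{t'})\ge\sum_{a\in B}\mathbb E[u_at'_a]-V_B,$$
with equality at $s^B$. So $s^B$ is optimal.

*Distinct posteriors.* The identity is never lossy. If posteriors are distinct and $R\ne I$ is a reshuffle, then $(R+I)/2$ is a lossy reshuffle, and it is blind if $R$ is. This proves the restatement of the two conditions.

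In particular, the sufficiency arguments then produce $R=I$. So $\ell_{ef}<0$ for all $e\ne f$ in (ii), and $\ell_{BB'\phi}<0$ for all $(B',\phi)\ne(B,\mathrm{id})$ in (i). For small $\varepsilon$, it follows that term $e$ is the unique maximizer in (3) at $\mu_e$. In (4), action $a$ is the unique maximizer in the integrand of $C_B$ at $\mu_{aB}$, and $B$ is the unique outer maximizer at $p^B$.

Now replace every maximum in (3) and (4) by $M_\delta$. For small $\delta$, this leaves each $C(p^B)$ unchanged and weakly raises the cost elsewhere. The data remain optimal, and the new cost is smooth by the chain rule. ∎

### A.2. On Reshuffles and Genericity

Let $\mathcal L$ be the space of affine functions on $P$, and let $\sigma_e\in\mathcal L$ be the coordinate functions. They span $\mathcal L$, and $\dim\mathcal L=|E|-|\mathcal B|+1$. We use the following fact repeatedly:

> (∗) The function $\sum_eg_e\sigma_e$ is constant on $P$ if and only if $g$ is constant within each menu. It is zero on $P$ if and only if, in addition, these constants sum to zero.

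For $h\in\mathcal L$, let $h(s)$ denote the function $\omega\mapsto h(s(\omega))$. Say $s$ is **independent on** a subspace $\mathcal F\subseteq\mathcal L$ if $h\mapsto h(s)$ is injective on $\mathcal F$.

**Lemma 2.** *Given finitely many subspaces of $\mathcal L$, each of dimension at most $|\Omega|$, a generic data set is independent on all of them.*

**Proof.** A finite intersection of generic sets is generic, so consider one subspace, with basis $h_1,\dots,h_d$. Choose disjoint events $\Omega_1,\dots,\Omega_d$ of positive probability, and let
$$\Delta(s)=\det\big[h_j(\mathbb E[s\mid\Omega_i])\big]_{i,j}.$$
If $\Delta(s)\ne0$, then $s$ is independent on the subspace. The function $\Delta$ is weak\* continuous. Since the $h_j$ are linearly independent functions on $P$, some data set $s^\circ$ has $\Delta(s^\circ)\ne0$.

For any $s$, the polynomial $\tau\mapsto\Delta((1-\tau)s+\tau s^\circ)$ is then nonzero for all small $\tau>0$, which gives density. For finite $\Omega$, the function $\Delta$ is a nonzero polynomial on $P^\Omega$, so its zero set is null. ∎

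By (∗), any two coordinate functions are linearly independent. Lemma 2 therefore implies that posteriors are generically distinct whenever $|\Omega|\ge2$.

For a Markov matrix $R$ on $E$, let $\zeta_f=\sum_eR_{ef}\sigma_e-\sigma_f$, and let $U_R\subseteq\mathcal L$ be the span of the $\zeta_f$. The column space of $R-I$ is the annihilator of its left kernel. That kernel is spanned by the stationary distributions $\pi$ of the recurrent classes. Thus
$$U_R=\Big\{\sum_eg_e\sigma_e:\ \pi\cdot g=0\text{ for every such }\pi\Big\}. \tag{5}$$
In particular, $U_R$ is spanned by the functions
$$\sigma_e\ \ (e\text{ transient}),\qquad \pi_f\sigma_e-\pi_e\sigma_f\ \ (e,f\text{ in one recurrent class}). \tag{6}$$

Write $R(x|a,B)$ and $R(B'|a,B)$ for the probabilities that $R$ sends $(a,B)$ to action $x$ and to menu $B'$. Summing the $\zeta_f$ at each vertex of the graph gives the following members of $U_R$:
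$$h_x=\sum_{(a,B)}[R(x|a,B)-\mathbf 1_{a=x}]\,\sigma_{aB},\qquad h_{B'}=\sum_{(a,B)}[R(B'|a,B)-\mathbf 1_{B=B'}]\,\sigma_{aB}.$$
Condition (1) says exactly that $h_x(s)=0$ and $h_{B'}(s)=0$ for all $x$ and $B'$.

**Lemma 3.** *If $h_x\equiv0$ on $P$ for every action $x$, then $R$ never changes the action. If, moreover, $R$ is a reshuffle and either $R$ is blind or every $h_{B'}\equiv0$, then $R=I$.*

**Proof.** Take distinct $x,b\in B$. By (∗), $R(x|x,B)-1=R(x|b,B)\ge0$. So $R(x|x,B)=1$.

If every $h_{B'}\equiv0$, then $R$ is blind by (∗). So suppose $R$ is a blind reshuffle. Since actions never change, $\alpha_{BB'}>0$ implies $B\subseteq B'$. Since $\alpha$ is doubly stochastic, $\sum_{B,B'}\alpha_{BB'}(|B'|-|B|)=0$. Hence $\alpha=I$, and $R=I$. ∎

**Lemma 4.** *Let $R$ be a reshuffle of $s$. Suppose $U_R$ has a spanning set such that $s$ is independent on the span of any $\gamma+1$ or fewer of its members. Then $R=I$.*

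**Proof.** By (1), the vector $(\zeta_f(s(\omega)))_{f\in E}$ almost surely lies in the kernel of the graph's vertex-edge incidence matrix. The graph is bipartite, so this matrix has rank $|A|+|\mathcal B|-k$ and its kernel has dimension $\gamma$. The image of $U_R$ under $h\mapsto h(s)$ therefore has dimension at most $\gamma$.

If $\dim U_R>\gamma$, the spanning set has $\gamma+1$ linearly independent members. Their images would be linearly independent, which is impossible. So $U_R$ is spanned by at most $\gamma$ members of the set, and $s$ is independent on $U_R$. The functions $h_x$ and $h_{B'}$ lie in $U_R$ and vanish at $s$, so they vanish on $P$. Lemma 3 gives $R=I$. ∎

### A.3. Section 4 Proofs

**Proof of Theorem 2.** By Lemma 2, a generic $s$ is independent on the span of any $2\gamma+2$ or fewer coordinate functions. Such an $s$ has distinct posteriors. Let $R$ be a reshuffle of $s$. Each function in (6) involves at most two coordinates, so Lemma 4 gives $R=I$. Theorem 1 now applies. ∎

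### A.4. Section 5 Proofs

**Proof of Lemma 1.** Suppose an open subset of $P^n$ is rejected, with $n\ge3$. Each of its members has a reshuffle $R\ne I$ of the relevant kind. Deleting a state preserves (1), and the projection of the set to $P^{n-1}$ is open. Its members with distinct posteriors form a nonempty open set, which Theorem 1 rejects. This proves testability for all $n$ from $2$ up to the critical number.

By Theorem 1 and the Tarski–Seidenberg theorem, the rejected set is semialgebraic. If it has empty interior, it is therefore null. ∎

The next lemma gives all our lower bounds on $n^*$. Take $K\subseteq A$ such that some menu contains two actions of $K$. Partition the menus that meet $K$ into **groups** according to the set $B\setminus K$. Let $E_K$ be the set of cells whose action is in $K$, and define
$$d_K=\dim\operatorname{span}\{\sigma_e:e\in E_K\},\qquad W_K=\operatorname{span}\{\delta_x-\delta_y:\ x,y\in B\cap K,\ B\in\mathcal B\}\subseteq\mathbb R^A.$$

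**Lemma 5.** *If $K=A$, or if every group has a menu that contains $K$, then $n^*\ge d_K-\dim W_K$.*

**Proof.** Let $n=d_K-\dim W_K$. We may assume $n\ge2$.

*Step 1: a matrix that discards information.* Define $R^0$ as follows. It fixes the cells of menus disjoint from $K$. From any other cell $(a,B)$, it moves to a menu $B'$ drawn uniformly from the group of $B$. It keeps the action if $a\notin K$, and otherwise draws the action uniformly from $B'\cap K$.

The menu transitions of $R^0$ do not depend on the action and are doubly stochastic. So the first part of (1) holds for all data. Let $T(\sigma)\in\mathbb R^A$ be the change that $R^0$ makes to the pooled choices at $\sigma\in P$. It is a linear function of $(\sigma_e)_{e\in E_K}$.

Moreover, $T(\sigma)\in W_K$. If $K=A$, this holds because $T(\sigma)$ is a sum of zero-sum vectors supported on menus. In the other case, $W_K$ contains every zero-sum vector supported on $K$.

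*Step 2: data for which $R^0$ is a reshuffle.* In each menu that meets $K$, give each action outside $K$ probability $1/|A|$, and divide the rest equally among the menu's actions in $K$. Randomize uniformly in the other menus. The resulting point $\sigma^\circ$ is in the relative interior of $P$ and is fixed by $R^0$. So $T(\sigma^\circ)=0$.

Let $Y$ be the projection of the relative interior of $P$ to $\mathbb R^{E_K}$. Its span $X$ has dimension $d_K$. Since $Y$ is convex and relatively open, the cone it generates is open in $X$. This cone meets the kernel of $T:X\to W_K$, which has dimension at least $n$. Hence $Y$ contains $n$ linearly independent vectors of that kernel.

Lift these vectors to points of $P$, one for each state. We obtain a data set $s$ with $T(s(\omega))=0$ for all $\omega$, and cells $e_1,\dots,e_n\in E_K$ such that $s_{e_1},\dots,s_{e_n}$ is a basis of $\mathbb R^\Omega$.

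*Step 3: nearby data.* For $s'$ near $s$, the vectors $s'_{e_i}$ are still a basis. So there are unique $w_1,\dots,w_n\in W_K$ with
$$\sum_is'_{e_i}(\omega)\,w_i=-T(s'(\omega))\quad\text{for all }\omega,$$
and $w_i\to0$ as $s'\to s$.

By the lemma's hypothesis, we can write $w_i=\sum_{B'}w_i^{B'}$, where $B'$ ranges over the group of $e_i$'s menu. Here each $w_i^{B'}$ is a zero-sum vector supported on $B'\cap K$, chosen as a linear function of $w_i$. Add $w_i^{B'}(x)$ to the entry $R^0_{e_i,(x,B')}$ for each $x\in B'\cap K$.

These entries are positive, and they remain so for $s'$ near $s$. The menu transitions are unchanged, and the change in pooled choices is now zero. The result is a blind reshuffle of $s'$ other than the identity. By Theorem 1, every $s'$ near $s$ with distinct posteriors is inconsistent. Such data sets form a nonempty open set. ∎

**Proof of Theorem 3.** Take $K=A$ in Lemma 5. Then $d_K=|E|-|\mathcal B|+1$ and $\dim W_K=|A|-k$, so $n^*\ge\gamma+1$. Separable consistency implies consistency, so $n^*\le n^*_{PS}$. Theorem 2 gives $n^*_{PS}\le2\gamma+1$.

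For each remaining upper bound, we show that generic data have no reshuffle $R\ne I$ of the relevant kind. Each argument uses independence on finitely many subspaces, drawn from a list that does not depend on $R$. Lemma 2 supplies this independence.

*Part (i).* Let $n\ge\gamma+2$, and let $R$ be a blind reshuffle of a generic $s$. Since $\alpha$ is doubly stochastic, it splits the menus into closed irreducible sets, each with a uniform stationary distribution. Fix one such set $G$.

Let $\pi$ be the stationary distribution of a recurrent class of $R$ among the cells of $G$. By blindness, its marginal on menus is stationary for $\alpha$. So $\pi$ gives mass $1/|G|$ to every menu in $G$. Because menus are binary, $G$ carries either one or two recurrent classes.

If there are two, each has exactly one cell in each menu, and its stationary distribution is uniform. The functions (6) belonging to $G$ are then multiples of differences $\sigma_e-\sigma_f$.

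If there is one, $|G|\pi$ is a point of $\prod_{B\in G}\Delta B$ at which all functions (6) belonging to $G$ vanish. They are therefore combinations of the functions $\sigma_e-|G|\pi_e$, for $e$ a cell of $G$. These functions also lie in $U_R$. Indeed, if $\bar e$ is the other cell in $e$'s menu, then
$$\sigma_e-|G|\pi_e=\sigma_e-|G|\pi_e(\sigma_e+\sigma_{\bar e}),$$
and the coefficients on the right satisfy (5).

Thus $U_R$ is spanned by functions of the forms $\sigma_e-\sigma_f$ and $\sigma_e$ minus a constant. Any $\gamma+1$ of them lie in the span of the constant $1$ and $\gamma+1$ members of the finite list $\{\sigma_e\}\cup\{\sigma_e-\sigma_f\}$. Such a span has dimension at most $\gamma+2\le n$. Lemma 4 gives $R=I$.

*Part (ii).* If $|A|=2$, then $\gamma=0$ and the general bound suffices. So let $|A|\ge3$ and $n\ge\gamma+3$. Since $A\in\mathcal B$, we have $\gamma=\sum_{B\ne A}(|B|-1)$. Let $\mathcal F_{ab}$ be the span of $\sigma_{aA}$, $\sigma_{bA}$, and the coordinates of all menus other than $A$. Its dimension is at most $\gamma+3$, so a generic $s$ is independent on every $\mathcal F_{ab}$.

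Let $R$ be any reshuffle of $s$, and define a Markov matrix on $A$ by $Q_{ax}=R(x|a,A)$. The coefficients of $h_x$ on the grand menu form column $x$ of $Q-I$.

Suppose $Q\ne I$. By the reasoning behind (6), the column space of $Q-I$ contains a nonzero vector supported on at most two actions. Let $h$ be the corresponding combination of the $h_x$. It lies in some $\mathcal F_{ab}$ and has $h(s)=0$, so $h\equiv0$. But its coefficients on the grand menu are not constant, because $|A|\ge3$. This contradicts (∗).

So $Q=I$. Then every $h_x$ lies in every $\mathcal F_{ab}$, which gives $h_x\equiv0$. If $R$ is blind, Lemma 3 gives $R=I$.

*Part (iii).* Write $m=|A|$, so that $\dim\mathcal L=\gamma+m$. For the lower bound, take $K=A\setminus\{c\}$ for some action $c$. There are two groups, containing the menus $A$ and $K$ respectively. The coordinates in $E_K$ span the constant function, through the menu $K$, and hence span $\mathcal L$. Since $\dim W_K=m-2$, Lemma 5 gives $n^*\ge\gamma+2$.

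For the upper bound, let $n\ge\gamma+3$, and let $R$ be any reshuffle of a generic $s$. The proof of (ii) shows that every $h_x\equiv0$, so $R$ never changes the action. By Lemma 3, it remains to show that every $h_{B'}\equiv0$. If $m=3$, this holds because $\dim\mathcal L\le n$. So let $m\ge4$.

First let $B'$ be binary, and take distinct actions $c,d\notin B'$. The coefficients of $h_{B'}$ vanish on all cells with action $c$ or $d$. So $h_{B'}$ is unaffected by moving probability between $c$ and $d$ in any of the $2^{m-2}$ menus that contain both. The functions with this property form a subspace of dimension $\gamma+m-2^{m-2}\le n$. Hence $h_{B'}\equiv0$.

Every other menu has an action outside $B'$, whose coefficient in $h_{B'}$ is zero. By (∗), all coefficients of $h_{B'}$ are then zero. Thus $R$ moves nothing into or out of any binary menu.

It follows that, for every menu $B'$, the coefficients of $h_{B'}$ vanish on all binary menus. So $h_{B'}$ lies in the subspace of functions that do not depend on choices from binary menus. That subspace has dimension $\gamma+m-\binom m2\le n$, and so $h_{B'}\equiv0$.

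*Part (iv).* Here $\gamma=|B|-1$. Taking $K=B$ in Lemma 5 gives $d_K=2|B|$ and $\dim W_K=|B|-1$. So $n^*\ge|B|+1$, and (ii) gives equality.

Now let $n=2|B|-1$. The linear equation
$$\sum_{a\in B}\sigma_{aA}=\tfrac12\sum_{a\in B}\sigma_{aB}$$
holds at a point in the relative interior of $P$. As in Step 2 of Lemma 5, some data set $s$ satisfies it in every state and has $(s_e)_{e\in E_K}$ spanning $\mathbb R^\Omega$. By this spanning property, every nearby $s'$ admits positive coefficients with
$$\sum_{a\in B}\beta_as'_{aA}=\sum_{a\in B}\beta'_as'_{aB}.$$
For small $\eta>0$, let $R$ move $(a,A)$ to $(a,B)$ with probability $\eta\beta_a$, and $(a,B)$ to $(a,A)$ with probability $\eta\beta'_a$, for each $a\in B$. Otherwise it stays put. This is a reshuffle of $s'$ other than the identity. By Theorem 1, $n^*_{PS}\ge2|B|-1$, which matches the general upper bound.

*Part (v).* Here $\gamma=j-1$. Taking $K=\{a,b\}$ in Lemma 5 gives $d_K=2j$ and $\dim W_K=1$. So $n^*\ge2j-1=2\gamma+1$. ∎

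## B. Supplement to Section 6

**Proof of Proposition 1.** By Lemma 2, a generic $s$ is independent on the span of the constant $1$ and any $2\gamma+2$ or fewer coordinates. Fix such an $s$ and a ranking $r$.

Apply Tucker's theorem to the functionals (2), together with $\mathbb E[\lambda_B-\lambda_{B'}]$ for each pair with $r(B)<r(B')$. Call the multipliers $y_{ef}$ and $y'_{BB'}$, and set $y'_{BB'}=0$ for other pairs. It suffices to show that all multipliers vanish. All the inequalities are then strict, and the smoothed version of (3) rationalizes $s$ with values ranked as $r$ requires.

Build $R$ from $y$ as in the proof of Theorem 1. Varying $u$ and $\lambda$ in the multiplier identity gives $h_x(s)=0$ and $h_B(s)=\theta_B$, where
$$\theta_B=\eta\sum_{B'}(y'_{BB'}-y'_{B'B})$$
is a constant. So the vector $(\zeta_f(s)-\mathbb E[\zeta_f(s)])_f$ almost surely lies in the kernel of the incidence matrix. The image of $U_R+\mathbb R1$ under $h\mapsto h(s)$ therefore has dimension at most $\gamma+1$.

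Extend $1$ to a basis of $U_R+\mathbb R1$ using functions from (6). If this took $\gamma+1$ or more functions, the independence of $s$ would give an image of dimension at least $\gamma+2$. So it takes at most $\gamma$, and $s$ is independent on $U_R+\mathbb R1$. Hence $h_x\equiv0$ and $h_B\equiv\theta_B$ on $P$.

By Lemma 3, $R$ never changes the action. By (∗), its menu transition probabilities $\alpha_{BB'}$ do not depend on the action. Thus $\alpha_{BB'}>0$ implies $B\subseteq B'$, and $\theta_{B'}=\sum_B\alpha_{BB'}-1$. Computing $\sum_Br(B)\theta_B$ from both expressions for $\theta$ gives
$$\sum_{B,B'}\alpha_{BB'}[r(B')-r(B)]=-\eta\sum_{B,B'}y'_{BB'}[r(B')-r(B)].$$
Every summand in both sums is nonnegative, so all vanish. Hence $y'=0$ and $\alpha=I$. It follows that $R=I$ and $y=0$. ∎

**Proof of Proposition 2.** Let $n=2\gamma+2$ and $\sigma^\circ=s(\omega_0)$. Consider the convex set $Z$ of tuples $(\sigma^1,\dots,\sigma^n)\in P^n$ that average to $\sigma^\circ$. Let $\mathcal F$ be a nonzero span of at most $n$ coordinate functions, and let $d\le n$ be its dimension.

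Evaluation at $\sigma^\circ$ is a nonzero functional on $\mathcal F$, because every coordinate of $\sigma^\circ$ is positive. Complete it to a basis of the dual of $\mathcal F$ using evaluations at $d-1$ points close to $\sigma^\circ$. Since $d-1<n$ and $\sigma^\circ$ is in the relative interior of $P$, these points extend to a tuple in $Z$. No nonzero member of $\mathcal F$ vanishes on that tuple, since it would also vanish at the average $\sigma^\circ$.

So some $d\times d$ minor of the evaluation matrix is a nonzero polynomial on $Z$. Choose a tuple at which these polynomials are nonzero for all of the finitely many subspaces $\mathcal F$. Assign its points to the substates of $\omega_0$, and leave $s$ unchanged elsewhere. The resulting data set has the independence property used in the proof of Theorem 2, and so is separably consistent. ∎

**Proof of Proposition 3.** Posteriors are almost surely distinct. If $s$ is also consistent, the proof of Theorem 1(i) gives a utility under which each action is strictly best in its menu at its revealed posterior. Hence every menu $B=\{a,b\}$ has
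$$L_B(u):=\mu_{aB}(u_a-u_b)-\mu_{bB}(u_a-u_b)>0.$$
Each $L_B$ is a nonzero linear functional on utilities modulo action-independent terms. That space has dimension $d=n(|A|-1)$.

Exchanging $s_{aB}$ and $s_{bB}$ reverses the sign of $L_B$ and preserves the distribution of $s$. Among the $2^{|\mathcal B|}$ data sets obtained from $s$ by such exchanges, the number that are consistent is at most the number of regions cut out by the hyperplanes $\{L_B=0\}$. By Schläfli's bound (see Cover, 1965), $N$ hyperplanes through the origin of $\mathbb R^d$ cut out at most $2\sum_{i<d}\binom{N-1}{i}$ regions. Setting $N=|\mathcal B|$ and dividing by $2^{|\mathcal B|}$ gives the result. ∎
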